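# Sharp Penalties for Strongly Consistent Model Selection in Binomial Regression: The Effect of the Link Tails

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study binomial regression with an intercept and a fixed design. The Fisher information is assumed to be $O(n)$, and the bounded design points are assumed to supply information of order $n$ in every direction. For links with a tail index $\xi\ge0$, we find the exact worst-case constant in the law of the iterated logarithm for the globally maximized log-likelihood ratio. For a correct model with $q\ge4$ parameters it is $(q+2)/\{4-2\xi(q-1)\}$ if $\xi(q-1)<2$, and infinite otherwise. Thus, for the logit, probit, log-log and complementary log-log links, the critical penalty for this class of designs has order $\log\log n$ but is quadratic in $q$. For the Student $t_\nu$ link and $k\ge2$ covariates, BIC is strongly consistent for all these designs if and only if $k<2\nu$.

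*Key words and phrases:* BIC, Hannan–Quinn criterion, law of the iterated logarithm, link function, polar body, strong consistency.

## 1. Introduction

A penalized likelihood criterion rejects a redundant variable only when the penalty exceeds what the variable adds to the log-likelihood. In regular models this gain has upper limit $\log\log n$, which leads to the criterion of Hannan and Quinn (1979). Qian and Wu (2006) bounded the gain by $O(\log\log n)$ in binomial regression with a general link, and deduced that BIC is strongly consistent. Besides requiring the Fisher information to grow linearly, they restricted the leverages and the second and fourth moments of the covariates.

In this paper we determine how much of their conclusion survives when the latter restrictions are removed, provided that the bounded design points remain informative. The answer depends on the link only through a tail index $\xi$, which is $0$ for the four standard links and $1/\nu$ for the $t_\nu$ link. For a correct model with $q\ge3$ parameters, the order $\log\log n$ survives when $\xi(q-1)<2$, and we find the best constant. That constant can exceed the Hannan–Quinn value $1$: for logistic regression on three covariates it is $3/2$. When $\xi(q-1)>2$, one redundant variable can gain $\log n$, twice the BIC penalty. The same happens at the boundary for exact power tails. This includes the Cauchy link with two covariates, as well as the heavy-tailed link constructed by Qian and Wu.

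Among earlier studies, Qian and Field (2002) treated the logit link. Yang, Song and Zhang (2021) extended the results of Qian and Wu to other generalized linear models, with bounded covariates. At the other extreme, Chardon, Pathak and Zhivotovskiy (2026) allowed arbitrary logistic designs, with no condition on the information, and showed that the worst-case likelihood ratio has order $\log n$ in any fixed dimension of at least three. We borrow two ideas from their work: isolating improbable responses by hyperplanes, and bounding the sum of Shtarkov (1987) by counting cells of an arrangement. Our problem is to find how many responses can be isolated, one after another, on a linear budget of information. We reduce this to a question on nested convex bodies, which we solve by pairing caps of a body with caps of its polar. Arya, Arya, da Fonseca and Mount (2022) used such a pairing for polytope approximation.

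Section 2 describes the models, and Section 3 states the results. These are proved in Section 4 and discussed in Section 5. The lemmas are proved in the Appendix, where the link condition is also checked.

## 2. Binomial Regression Models and Penalized Likelihood

Splitting a binomial response into its trials does not change likelihood ratios, so we let $n$ count trials. Thus $y_1,y_2,\ldots$ are independent binary variables with
$$P(y_k=1)=\pi_{0k}=h(\mathbf x_k\cdot\beta_0),$$
where $g=h^{-1}$ is the link. The vectors $\mathbf x_k\in\mathbb R^p$ are nonrandom and have first coordinate $1$. The log-likelihood of the first $n$ trials is $\ell_n(\beta)$, and the Fisher information is
$$I_n=\sum_{k\le n}\frac{h'(\mathbf x_k\cdot\beta_0)^2}{\pi_{0k}(1-\pi_{0k})}\,\mathbf x_k\mathbf x_k^t .$$

A candidate model is a set $\alpha\subset\{1,\ldots,p\}$ that contains $1$, and $p_\alpha$ is its size. It is *correct* if it contains $\alpha_0=\{1\}\cup\{i:\beta_{0i}\ne0\}$, and *wrong* otherwise. Put
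$$\Lambda_n(\alpha)=\sup\{\ell_n(\beta):\beta_i=0\text{ for }i\notin\alpha\}-\ell_n(\beta_0),$$
and let $\hat\beta_n(\alpha)$ be any point at which the supremum is attained. We always use the global maximum. For the four standard links $\ell_n$ is concave, so every local maximum is global.

A criterion with penalty $C(n,\alpha)$ selects a model that maximizes $\Lambda_n(\alpha)-C(n,\alpha)$. It is *strongly consistent* if, almost surely, it selects $\alpha_0$ for all large $n$. BIC has $C(n,\alpha)=(p_\alpha/2)\log n$.

## 3. Conditions and Main Results

The letters $c$ and $C$ denote positive constants that do not depend on the sample size and may change from line to line. The Euclidean norm is $|\cdot|$. Let $a_-(\pi)=\pi g'(\pi)$ and $a_+(\pi)=\pi g'(1-\pi)$. We use the following conditions.

**(A.1)** The function $h$ is a distribution function on $\mathbb R$ with a continuous positive density. There are $\xi_-,\xi_+\ge0$ such that, for each $\delta>0$ and some $C=C(\delta)$,
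$$C^{-1}(\pi/\varepsilon)^{\xi_\pm-\delta}\le \frac{a_\pm(\varepsilon)}{a_\pm(\pi)}\le C(\pi/\varepsilon)^{\xi_\pm+\delta},\qquad 0<\varepsilon\le\pi\le 3/4 .$$
The *tail index* of the link is $\xi=\max(\xi_-,\xi_+)$.

**(A.2)** $\lambda_{\max}(I_n)=O(n)$.

**(A.3)** For some $R<\infty$, $\ \liminf_n n^{-1}\lambda_{\min}\big(\sum_{k\le n,\,|\mathbf x_k|\le R}\mathbf x_k\mathbf x_k^t\big)>0$.

**(A.4)** $\max_{k\le n}\big[h'(\mathbf x_k\cdot\beta_0)/\{\pi_{0k}(1-\pi_{0k})\}\big]^2\,\mathbf x_k^tI_n^{-1}\mathbf x_k=o(1/\log\log n)$.

Condition (A.1) holds for the Student links and for all five links examined by Qian and Wu (2006). For binary data, their (C.9), (C.12) and (C.13) imply (A.2) and (A.3), because (C.12) gives $\sum_{k\le n,|\mathbf x_k|>R}|\mathbf x_k|^2\le Cn/R^2$. Conversely, (A.2) and (A.3) imply their (C.7), (C.9) and (C.13). In particular, every eigenvalue of $I_n$ has order $n$. Condition (A.4) is their (C.8), under which the score obeys Kolmogorov's law of the iterated logarithm. Our upper bounds do not use it.

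Define
$$\kappa(q,\xi)=\begin{cases}1,&q\le2,\\[2pt] \dfrac1{(1-\xi)_+},&q=3,\\[8pt] \dfrac{q+2}{\{4-2\xi(q-1)\}_+},&q\ge4,\end{cases}$$
where division by zero gives $\infty$.

**Theorem 1.** *Suppose (A.1) to (A.3) hold. The following statements hold almost surely.*

(i) *If $\alpha$ is wrong, then $\limsup_n\Lambda_n(\alpha)/n<0$. If $\alpha$ is correct, then $\hat\beta_n(\alpha)$ exists for large $n$, $\Lambda_n(\alpha)=O(\log n)$, and $|\hat\beta_n(\alpha)-\beta_0|=O(n^{-1/2}\log n)$.*

(ii) *If $\alpha$ is correct and $\kappa(p_\alpha,\xi)<\infty$, then $|\hat\beta_n(\alpha)-\beta_0|=O((n^{-1}\log\log n)^{1/2})$ and*
$$\limsup_{n\to\infty}\frac{\Lambda_n(\alpha)}{\log\log n}\le\kappa(p_\alpha,\xi).$$

The constant cannot be lowered for any link satisfying (A.1). In fact, a single redundant variable can account for all of it.

**Theorem 2.** *Suppose (A.1) holds, $2\le q\le p$ and $\kappa_0<\kappa(q,\xi)$. There are a parameter $\beta_0$ with $\alpha_0=\{1,\ldots,q-1\}$ and a design satisfying (A.2) and (A.3) such that, for $\alpha=\{1,\ldots,q\}$,*
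$$\limsup_{n\to\infty}\frac{\Lambda_n(\alpha)-\Lambda_n(\alpha_0)}{\log\log n}\ge\kappa_0\quad a.s.$$

**Theorem 3.** *Suppose (A.1) holds and $3\le q\le p$. Suppose either that $\xi(q-1)>2$, or that $\xi(q-1)=2$ and one of $a_\pm(\pi)$ has exact order $\pi^{-\xi}$ as $\pi\to0$. There are a parameter $\beta_0$ and a design satisfying (A.2) to (A.4) such that, with $\alpha_0$ and $\alpha$ as in Theorem 2,*
$$\limsup_{n\to\infty}\frac{\Lambda_n(\alpha)-\Lambda_n(\alpha_0)}{\log n}\ge1\quad a.s.$$

By Theorem 1(i), the order $\log n$ cannot be exceeded. Call a criterion *universally consistent* if it is strongly consistent for every $\beta_0$ and design that satisfy (A.2) and (A.3).

**Theorem 4.** *Suppose (A.1) holds.*

(i) *The penalty $A(p_\alpha)\log\log n$ is universally consistent if $A(q)-A(q-1)>\kappa(q,\xi)$ for all $2\le q\le p$. It is not universally consistent if $A(q)-A(q-1)<\kappa(q,\xi)$ for some such $q$.*

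(ii) *BIC is universally consistent if $\kappa(p,\xi)<\infty$, but not under the assumptions of Theorem 3. For the $t_\nu$ link and $p\ge3$, it is universally consistent if and only if $p-1<2\nu$.*

**Proof.** Theorem 1(i) excludes the wrong models. If $\alpha$ strictly contains $\alpha_0$, then $\Lambda_n(\alpha)-\Lambda_n(\alpha_0)\le\Lambda_n(\alpha)$, so Theorem 1(ii) gives the positive statements. Theorems 2 and 3 give the negative ones. For the $t_\nu$ link, $a_\pm(\pi)$ has exact order $\pi^{-1/\nu}$. ∎

The critical charges for the $q$th parameter, in units of $\log\log n$, are as follows.

| Link | $q=2$ | $3$ | $4$ | $5$ | $6$ |
|---|---|---|---|---|---|
| Four standard links | 1 | 1 | 3/2 | 7/4 | 2 |
| $t_4$ | 1 | 4/3 | 12/5 | 7/2 | 16/3 |
| $t_2$ | 1 | 2 | 6 | ∞ | ∞ |
| Cauchy | 1 | ∞ | ∞ | ∞ | ∞ |

For the standard links they add up to $A(q)-A(1)=(q^2+5q-8)/8$ when $q\ge3$.

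## 4. Proof of the Results

Fix a correct model of dimension $q$ and delete the other coordinates. This preserves (A.2) and (A.3). Write $\kappa=\kappa(q,\xi)$. Given a large integer $N$, put $\theta=\sqrt N(\beta-\beta_0)$.

Call the less probable value of $y_k$ its *rare outcome*, choosing $1$ in a tie, and let $\varepsilon_k\le1/2$ be its probability. Write $a$ for $a_-$ if the rare outcome is $1$, and for $a_+$ otherwise. Let $F_\varepsilon(s)$ be the value taken by a rare-outcome probability $\varepsilon$ when the linear predictor moves by $a(\varepsilon)s$ in favour of that outcome. In the lower tail, for example, $F_\varepsilon(s)=h(g(\varepsilon)+a(\varepsilon)s)$. At $\theta$, the $k$th rare outcome has probability
$$f_k(\theta)=F_{\varepsilon_k}(z_k\cdot\theta),\qquad z_k=\pm\frac{\mathbf x_k}{\sqrt N\,a(\varepsilon_k)} .$$
Trial $k$ contributes $\varepsilon_k|\mathbf x_k|^2/\{(1-\varepsilon_k)a(\varepsilon_k)^2\}$ to the trace of the information. Hence (A.2) gives
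$$\sum_{k\le N}\varepsilon_k|z_k|^2\le C. \tag{1}$$

For a nonrandom set $S\subset\{1,\ldots,N\}$, let $Z_n^S(\theta)$ be the contribution of the trials $k\in S$, $k\le n$, to $\ell_n(\beta)-\ell_n(\beta_0)$. Put $Z^S=Z_N^S$. A supremum of likelihood ratios is a submartingale, so for nonrandom $\Theta$ Doob's inequality gives
$$P\Big\{\max_{n\le N}\sup_{\theta\in\Theta}Z_n^S(\theta)>L\Big\}\le e^{-L}\,E\sup_{\theta\in\Theta}e^{Z^S(\theta)}. \tag{2}$$

We need seven lemmas. Those that involve the link or the design assume (A.1) to (A.3).

**Lemma 1.** *For either tail, put*
$$D(\varepsilon)=\int_\varepsilon^{1/2}\frac{a(\pi)}{\pi}\,d\pi,\qquad b(\varepsilon)=1+\frac{1+D(\varepsilon)}{a(\varepsilon)},\qquad s_\varepsilon(G)=F_\varepsilon^{-1}(\varepsilon e^G).$$
*For each $\delta>0$, the following hold uniformly in $\varepsilon\le1/2$.*

(R.1) *There is $s_0>0$ such that $2\varepsilon/3\le F_\varepsilon(s)\le3\varepsilon/2$ and $F_\varepsilon'(s)\le C\varepsilon$ for $|s|\le s_0$.*

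(R.2) *If $G\ge3$ and $\varepsilon e^G\le1$, then $s_\varepsilon(G-2)\ge c$ and $s_\varepsilon(G-1)/s_\varepsilon(G-2)\ge1+ce^{-(\xi+\delta)G}$.*

(R.3) *We have $b(\varepsilon)\le C\varepsilon^{-\delta}$. If the index of this tail is positive, then $b$ is bounded, and $D(\pi)/D(\varepsilon)\le Ca(\pi)/a(\varepsilon)$ for $\varepsilon\le1/4$ and $\pi\le1/2$.*

**Lemma 2.** *Let finitely many independent binary variables have success probabilities $\phi_k(z_k\cdot\theta)$, $\theta\in\mathbb R^q$. Suppose $\phi_k$ is continuous and nondecreasing, $0<\phi_k<1$, and $\phi_k\le m_k$. Then, under $\theta=0$, the supremum over $\theta$ of the likelihood ratio has expectation at most $(1+\sum m_k)^q$.*

**Lemma 3.** (i) *If $r\ge1$ and $|z_k|\le s_0/(r+1)$ for all $k\in S$, then $E\sup_{|\theta|\le r}e^{Z^S(\theta)}\le Cr^q$.*

(ii) *Suppose $|\mathbf x_k|\le R$ on $S$ and $\lambda_{\min}(\sum_S\mathbf x_k\mathbf x_k^t)\ge c_0N$, where $R$ and $c_0>0$ are fixed. For large $N$ and $1\le\rho\le\sqrt N$,*
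$$P\Big\{\sup_{|\theta|\ge\rho}Z^S(\theta)>-c\rho^2\Big\}\le Ce^{-c\rho^2}.$$

The next two lemmas are matching geometric bounds, and they determine $\kappa$. In both, $d\ge1$, $\gamma=(d+1)/2$, $K\ge1$ and $0<\eta\le1$, and the constants depend only on $d$.

**Lemma 4.** *Suppose $u_i,w_i\in\mathbb R^d$, $1\le i\le m$, satisfy $|u_i|\le1$, $|w_i|\le K$, $w_i\cdot u_i\ge1+\eta$, and $w_l\cdot u_i\le1$ for $i<l$. Then $m\le CK^{d/2}\eta^{-\gamma}$ if $d\ge2$, and $m\le C\eta^{-1}\log(2K)$ if $d=1$.*

**Lemma 5.** *There is a nonempty list of pairs $u_i,w_i\in\mathbb R^d$, of length at least $cK^{d/2}\eta^{-\gamma}$ if $d\ge2$ and at least $c/\eta$ if $d=1$, with the following properties.*

(i) *We have $|w_i|\le CK$. The last coordinate $u_{id}$ of $u_i$ lies in $[1/2,1]$, and the others have modulus at most $d\,u_{id}$.*

(ii) *We have $w_i\cdot u_i=1$, and $w_l\cdot u_i<1$ for $l<i$.*

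(iii) *For all $i$ and $\lambda>0$, $\ \#\{l<i:1-w_l\cdot u_i\le\lambda\}\le C(\lambda/\eta)^\gamma$.*

**Lemma 6.** *Let $\kappa<\kappa'<\infty$ and $1\le r\le\log N$. Let $T\subset\{1,\ldots,N\}$ have $\varepsilon_k\ge N^{-2}$ for all $k\in T$, and let $M\ge\max(1,\sum_T\varepsilon_k)$. For $k\in T$, define the nonrandom number*
$$G_k(M)=\sup\Big\{\log\frac{f_k(\theta)}{\varepsilon_k}:\ |\theta|\le r,\ \sum_{l\in T,\,l\le k}f_l(\theta)\le M\Big\}.$$
*For large $N$ and $0\le G\le(\log\log N)^2$,*
$$\sum_{k\in T:\,G_k(M)>G}\varepsilon_k\le CMr^qe^{-G/\kappa'}.$$

**Lemma 7.** *Let $\kappa<\kappa'<\infty$. For large $N$, all $S$, all $L>0$ and $\log\log N\le r\le\log N$,*
$$P\Big\{\max_{n\le N}\sup_{|\theta|\le r}Z_n^S(\theta)>L\Big\}\le r^Ce^{-L/\kappa'}+C(\log N)^{-2}.$$

The proofs of these lemmas are in the Appendix.

**Proof of Theorem 1.** Let $N$ run through the powers of $2$, and let $N/2<n\le N$. Put $S_0=\{k\le N/2:|\mathbf x_k|\le R\}$, and let $S$ be its complement in $\{1,\ldots,N\}$. Then
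$$\ell_n(\beta)-\ell_n(\beta_0)=Z^{S_0}(\theta)+Z_n^S(\theta).$$
By the Borel–Cantelli lemma, each bound below holds almost surely for all large $N$.

Lemma 2, with $m_k=1$, and (2) give
$$\max_{n\le N}\sup_\theta Z_n^S(\theta)\le(q+1)\log N. \tag{3}$$
The same bound holds for any other nonrandom choice of $S$. In particular, $\Lambda_n(\alpha)=O(\log n)$.

Lemma 3(ii) gives
$$\sup_{|\theta|\ge\rho}Z^{S_0}(\theta)\le-c\rho^2 \tag{4}$$
for each of $\rho=(C_0\log\log N)^{1/2}$, $\rho=\log N$ and $\rho=b_0\sqrt N$. Here $C_0$ is any sufficiently large constant, and $b_0\in(0,1]$ is fixed.

With $\rho=\log N$, (3) and (4) show that $\ell_n(\beta)<\ell_n(\beta_0)$ when $|\theta|\ge\log N$. A maximizer therefore exists, and every maximizer has $|\theta|<\log N$. The parameters of the wrong models lie at distance at least some $b_0>0$ from $\beta_0$. Applying (3) and (4) in the full model, with $\rho=b_0\sqrt N$, completes the proof of (i).

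Now suppose $\kappa<\kappa'<\infty$. Lemma 7 with $r=\log N$ gives $Z_n^S(\theta)\le C\log\log N$ for $|\theta|\le\log N$. By (4) with $C_0$ large, every maximizer has $|\theta|^2\le C_0\log\log N$. Finally, apply Lemma 7 to all trials, with $r=\log\log N$ and $L=(1+\delta)\kappa'\log\log N$. The resulting probabilities are summable over dyadic $N$. Letting $\delta\downarrow0$ and $\kappa'\downarrow\kappa$ proves (ii). ∎

**Proof of Theorems 2 and 3.** If $q=2$, take $\beta_0=(1,0,\ldots,0)$ and a periodic design that spans $\mathbb R^p$ and has $x_{k2}=(-1)^k$. Then $\Lambda_n(\alpha)-\Lambda_n(\alpha_0)$ is the log-likelihood ratio for equality of two proportions. Taylor expansion and the classical law of the iterated logarithm show that its upper limit, in units of $\log\log n$, is $1$.

Let $q\ge3$, $d=q-2$ and $\gamma=(q-1)/2$. Replacing $(y,h(t),\beta)$ by $(1-y,1-h(-t),-\beta)$ exchanges the tails. We may therefore assume that $\xi=\xi_-$ and, in the boundary case of Theorem 3, that $a_-$ has exact power order. We use $a=a_-$, so that $D(\pi)=g(1/2)-g(\pi)$.

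*Step 1: the design.* Let $\beta_0=(1,\ldots,1,0)\in\mathbb R^q$. For $t\in\mathbb R$ and $v\in\mathbb R^d$, put
$$\mathbf x(t,v)=\Big(1,\ t-1-\sum_{l<d}v_l,\ v_1,\ldots,v_d\Big).$$
If $p>q$, pad these vectors with zeros. For $\beta$ in model $\alpha$,
$$\mathbf x(t,v)\cdot\beta=\beta_1+(t-1)\beta_2+v\cdot\psi(\beta),\qquad \psi(\beta)=(\beta_3-\beta_2,\ldots,\beta_{q-1}-\beta_2,\beta_q).$$
In particular, $\mathbf x(t,v)\cdot\beta_0=t$.

For each large $j$, let $N=N_j=\lceil\exp(j\log^2j)\rceil$. Numbers $\varepsilon,K,r$, depending on $j$, will be chosen in Step 5. Put $G=G_j=\log(1/\varepsilon)$, and define $\eta\in(0,1]$ by
$$\eta^\gamma=G^{-1/2}\int_\varepsilon^{1/2}\{D(\pi)/D(\varepsilon)\}^\gamma\,d\pi. \tag{5}$$
We require that
$$N^{-1}\le\varepsilon\le j^{-1},\qquad K\ge1,\qquad1\le r\le G^{1/4},\qquad Kb(\varepsilon)\le r\sqrt j, \tag{6}$$
and that the list of Lemma 5 contain at least $m=\lceil1/(j\varepsilon)\rceil$ pairs. Put $B=b(\varepsilon)K\sqrt N/r$, so that $B\le\sqrt{jN}$.

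Block $j$ of the design starts at index $N+1$. It consists of the following points, in this order, where $\mathbf e_l$ denotes a unit coordinate vector.

1. *Guards.* Put $t'=g(N^{-2})$. For each $l<d$ and each sign, take $\lceil\log^2N\rceil$ copies of
$$\mathbf x\big(t',\ (1+|t'|)B(\log j)(\pm\mathbf e_l-d\,\mathbf e_d)\big).$$
There are no guards if $d=1$.
2. *Probes.* Take $\mathbf x\big(g(\varepsilon),\ \sqrt N D(\varepsilon)w_i/r\big)$ for $i=1,\ldots,m$.

All other indices are *ordinary*. Their design points cycle through $p$ fixed linearly independent vectors with first coordinate $1$. The blocks up to the $j$th contain $o(N_j)$ points in total, so (A.3) holds.

In block $j$,
$$\frac{|\mathbf x|}{a(\varepsilon)}\le CB\ \text{ for a probe},\qquad \frac{|\mathbf x|}{a(N^{-2})}\le Cb(N^{-2})B\log j\ \text{ for a guard}. \tag{7}$$
Since $m\varepsilon\le2/j$, the probes contribute at most $CN_j$ to the trace of the information. By (R.3), the guards contribute $o(1)$. As $\sum_{i\le j}N_i\le CN_j$, (A.2) holds.

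*Step 2: the responses.* Almost surely only finitely many guards have response $1$, because their success probabilities are summable. It also follows that their total contribution to $\ell_n(\beta)-\ell_n(\beta_0)$ is bounded above, uniformly in $n$ and $\beta$.

Call block $j$ *successful* if one of its probes has response $1$. These events are independent and have probabilities at least $1-e^{-1/j}$. Hence infinitely many blocks are successful, almost surely. Consider such a block with $j$ large. Let probe $i$ be its first probe with response $1$, and let $n\in(N,2N]$ be the index of that probe. In Steps 3 and 4 all likelihoods are evaluated at this $n$.

The probes of earlier blocks are negligible whenever $|\beta-\beta_0|=O(N^{-1/2}\log N)$. Indeed, by (7), their arguments $s$ in (R.1) are
$$O\big((jN_{j-1}/N_j)^{1/2}\log N_j\big)=O(j^{-2}).$$
Their success probabilities sum to $O(\log j)$. If $J_l$ counts the probe successes in block $l$, then $\sum_lJ_l/l$ has finite mean, so $\sum_{l<j}J_l=O(j)$ almost surely. By (R.1), these probes contribute $o(1)$.

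*Step 3: the larger model.* Take $\beta^*=\beta_0+rN^{-1/2}(0,0,u_i)$. Probe $l\le i$ then has linear predictor
$$g(1/2)-D(\varepsilon)(1-w_l\cdot u_i).$$
So probe $i$ has probability $1/2$ and contributes $G-\log2$.

A probe $l<i$ has some probability $\pi_l<1/2$ and contributes at least $-2\pi_l$. Moreover, $\pi_l>\pi$ implies $1-w_l\cdot u_i<D(\pi)/D(\varepsilon)$. By Lemma 5(iii) and (5),
$$\sum_{l<i}\pi_l\le m\varepsilon+C\int_\varepsilon^{1/2}\Big\{\frac{D(\pi)}{\eta D(\varepsilon)}\Big\}^\gamma d\pi\le CG^{1/2}.$$

By Lemma 5(i), no guard has a larger success probability at $\beta^*$ than at $\beta_0$. The guards with response $0$ thus make nonnegative contributions. The finitely many others contribute $o(1)$, since $\beta^*\to\beta_0$. Writing $O_j(\beta)$ for the contribution of the ordinary trials, we obtain
$$\Lambda_n(\alpha)\ge G-CG^{1/2}+O_j(\beta^*). \tag{8}$$

*Step 4: the true model.* Let $\tilde\beta=\hat\beta_n(\alpha_0)$. Then $\tilde\beta_q=0$, and Theorem 1(i) gives $|\tilde\beta-\beta_0|=O(N^{-1/2}\log N)$.

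Suppose a guard of block $j$ had probability at least $1/2$ at $\tilde\beta$. Its copies would contribute at most $-(\log2)\log^2N+o(1)$. The other guards contribute at most $O(1)$, and by (3) the remaining trials contribute at most $O(\log N)$. This contradicts $\Lambda_n(\alpha_0)\ge0$.

Hence every guard of block $j$ has $\mathbf x\cdot\tilde\beta<g(1/2)$. Using both signs, we find $|\psi(\tilde\beta)|\le C/(B\log j)$. When $d=1$ this holds trivially, since $\psi(\tilde\beta)=0$. For every probe of block $j$, therefore,
$$\frac{|\mathbf x\cdot(\tilde\beta-\beta_0)|}{a(\varepsilon)}\le Cb(\varepsilon)|\tilde\beta-\beta_0|+CB|\psi(\tilde\beta)|=o(1).$$
Up to time $n$ these probes have one success, and their probabilities sum to at most $2/j$. By (R.1) they contribute $o(1)$. Thus
$$\Lambda_n(\alpha_0)\le\sup_\beta O_j(\beta)+O(1). \tag{9}$$

Now condition on the responses of all guards and probes. This fixes the successful blocks and the points $\beta^*$, and leaves the law of the ordinary responses unchanged. By the two parts of Lemma 3, $\sup_\beta O_j(\beta)=O_P(1)$. Also, $O_j(\beta^*)$ has mean and variance $O(r^2)$, and $r^2\le G^{1/2}$. Both terms, divided by $G_j$, therefore tend to zero in probability along the successful blocks, and almost surely along a subsequence of them. From (8) and (9),
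$$\limsup_{j\to\infty}\ \max_{N_j<n\le2N_j}\frac{\Lambda_n(\alpha)-\Lambda_n(\alpha_0)}{G_j}\ge1\quad\text{a.s.} \tag{10}$$

*Step 5: the parameters.* For Theorem 2 we may assume that $\kappa_0=1$ or $1<\kappa_0<\kappa$. Take $\varepsilon=j^{-\kappa_0}$, $r=1$ and $K=\sqrt j/b(\varepsilon)$. By (R.3), $K=j^{1/2-o(1)}$, and (6) holds. If $\kappa_0=1$, only one pair is needed.

Otherwise, (R.3) and (A.1) give $\eta^\gamma\le\varepsilon^{\min(1,\xi\gamma)-o(1)}$, a bound that is trivial when $\xi=0$. For $d\ge2$, Lemma 5 thus supplies at least
$$j^{\,d/4+\kappa_0\min(1,\xi\gamma)-o(1)}$$
pairs. This exceeds $m=\lceil j^{\kappa_0-1}\rceil$ for large $j$, because $\kappa_0<\kappa$ means precisely that $\kappa_0(1-\xi\gamma)_+<1+d/4$. For $d=1$ the same argument applies without the term $d/4$. Since $G_j\sim\kappa_0\log\log N_j$, (10) proves Theorem 2.

For Theorem 3 take $\varepsilon=1/N$, $K=1$ and $r=G^{1/4}$. Now $b$ is bounded, so (6) holds. By (R.3), the integral in (5) is $O(\varepsilon)$ if $\xi\gamma>1$, and $O(\varepsilon G)$ in the boundary case. Lemma 5 therefore supplies at least $c/(\varepsilon G^{1/2})$ pairs. This suffices, because $G^{1/2}\sim j^{1/2}\log j=o(j)$. By (7), the maximum in (A.4) is $O((\log\log n)^2(\log n)^{-1/2})$, so (A.4) holds. Since $G_j=\log N_j$, (10) proves Theorem 3. ∎

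## 5. Discussion

Theorem 1 shows that, for the four standard links, the rates of Qian and Wu (2006) need none of their conditions (C.8), (C.10), (C.11), (C.12) and (C.14), once (A.2) and (A.3) hold. In particular, the two log-log links need no restriction on the range of the success probabilities, and they have the same worst-case constant as the logit link.

For heavy tails the position is different. Theorem 3 applies, with $q=3$, to the link $h_0$ that Qian and Wu constructed to illustrate their link conditions. The resulting design satisfies their (C.7), (C.8), (C.9) and (C.13), so the score obeys the usual law of the iterated logarithm. Yet BIC, computed from the global maximum, overfits infinitely often. No claim is made here about criteria computed from a selected local maximum.

Condition (A.4) has different effects on the two sides of the threshold. If $\kappa<\infty$, it allows Lemma 3(i) to be applied to all trials with $r=(C_0\log\log N)^{1/2}$, which restores the upper bound $1$ in Theorem 1(ii). In the setting of Theorem 3, it does not even restore the order $\log\log n$.

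Our examples contain very large covariates and describe the worst case. We have not settled the case of equality in Theorem 4(i), the best coefficient of $\log n$ in Theorem 3, or the exact order at $\xi(q-1)=2$ for tails that are not of exact power order.

## Appendix

**Proof of Lemma 1.** For probabilities up to $3/4$, differentiation gives
$$F_\varepsilon'=F_\varepsilon\,\frac{a(\varepsilon)}{a(F_\varepsilon)},\qquad s_\varepsilon(G)=\int_0^G\frac{a(\varepsilon e^u)}{a(\varepsilon)}\,du .$$
By (A.1), the integrand lies between two positive constants when $|u|\le\log(3/2)$. This proves (R.1).

For $u\ge0$, the integrand lies between $ce^{-(\xi+\delta/2)u}$ and $Ce^{\delta u/2}$. Hence $c\le s_\varepsilon(G-2)\le Ce^{\delta G/2}$ and $s_\varepsilon(G-1)-s_\varepsilon(G-2)\ge ce^{-(\xi+\delta/2)G}$, which proves (R.2). The same upper bound gives $b(\varepsilon)\le C\varepsilon^{-\delta}$.

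If the index of the tail is positive, the integrand is at most $Ce^{-cu}$. Then $1+D(\pi)\le Ca(\pi)$. Integration over $[\varepsilon,2\varepsilon]$ gives $D(\varepsilon)\ge ca(\varepsilon)$ for $\varepsilon\le1/4$. This proves (R.3). ∎

**Proof of Lemma 2.** The expectation equals the Shtarkov sum $\sum_y\sup_\theta P_\theta(y)$. Take independent uniform variables $U_k$ on $(0,1)$, and put $Y_k(\theta)=1\{U_k<\phi_k(z_k\cdot\theta)\}$. Then
$$\sup_\theta P_\theta(y)\le P\{Y(\theta)=y\text{ for some }\theta\}.$$
So the sum is at most the expected number of distinct vectors $Y(\theta)$.

Only $J=\#\{k:U_k<m_k\}$ coordinates can be nonzero, and each is constant or is the indicator of a half-space. It is standard that $J$ half-spaces in $\mathbb R^q$ produce at most $\sum_{i\le q}\binom Ji$ membership patterns. Finally, $E\binom Ji\le(\sum m_k)^i/i!$. ∎

**Proof of Lemma 3.** We control suprema by a Sobolev inequality, in the manner of Ibragimov and Has'minskii (1981). Write $Z=Z^S$, and let $Q$ be a unit ball with centre in $\{|\theta|\le r\}$. Morrey's inequality, $\sup_Q|f|^{2q}\le C\int_Q(|f|^{2q}+|\nabla f|^{2q})$, gives for $0<\lambda\le1$
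$$\sup_Qe^{\lambda Z}\le C\int_Qe^{\lambda Z(\theta)}\big(1+|\nabla Z(\theta)|^{2q}\big)\,d\theta. \tag{11}$$
Under $P_\theta$, the score $\nabla Z(\theta)$ is a sum of independent centred vectors. By (R.1), they are bounded by $C|z_k|\le C$ and have second moments at most $C\varepsilon_k|z_k|^2$. By (1) and Bernstein's inequality, each moment of the score is bounded under $P_\theta$. Taking $\lambda=1$ in (11) gives $E\sup_Qe^Z\le C$. Covering by $Cr^q$ unit balls proves (i).

For (ii), put $\Delta_k=|h(\mathbf x_k\cdot\beta)-\pi_{0k}|$. On $S$ we have $\Delta_k\ge c\min\{1,|\mathbf x_k\cdot(\beta-\beta_0)|\}$, and so $\sum_S\Delta_k^2\ge c\min(N,|\theta|^2)$. The Hellinger affinity of trial $k$ is at most $e^{-\Delta_k^2/2}$. By Jensen's inequality, the cube root of its likelihood ratio has mean at most $e^{-\Delta_k^2/3}$. Hence
$$Ee^{Z(\theta)/3}\le e^{-c\min(N,|\theta|^2)}.$$

Since $|z_k|\le C/\sqrt N$ on $S$, the moment bounds above hold with $r=\log N$. Take $\lambda=1/2$ in (11), and use Hölder's inequality in the form
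$$E(e^{Z/2}W)\le(Ee^{Z/3})^{3/4}\{E(e^ZW^4)\}^{1/4}.$$
Summing over unit balls gives $E\sup_{\rho\le|\theta|\le\log N}e^{Z/2}\le Ce^{-c\rho^2}$.

It remains to treat $|\theta|\ge\rho'=\max(\rho,\log N)$. Partition this region according to the values $\lfloor N^3h(\mathbf x_k\cdot\beta)\rfloor$, $k\in S$. The count of half-space patterns shows that there are at most $(1+N^4)^q$ classes. Within a class, the cube roots of the outcome probabilities vary by at most $1/N$. With $\Delta_k$ computed at any member of the class, the expected supremum of $e^{Z/3}$ over that class is therefore at most
$$\prod_{k\in S}\big(e^{-\Delta_k^2/3}+2/N\big)\le Ce^{-c\rho'^2}.$$
The number of classes is absorbed in this bound because $\rho'\ge\log N$. Markov's inequality on the two regions proves (ii). ∎

**Proof of Lemma 4.** If $d=1$, then $1/K\le|u_i|\le1$. Also $|u_l|\ge(1+\eta)|u_i|$ whenever $i<l$ and the two have the same sign. The bound follows.

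Let $d\ge2$. Write $P^\circ=\{w:w\cdot u\le1\text{ for all }u\in P\}$ for the polar of a convex body $P$. Let $P_i$ be the convex hull of $u_1,\ldots,u_{i-1}$ and the ball of radius $1/K$ about the origin. Then $w_i\in P_i^\circ$. We show that
$$\operatorname{vol}(P_{i+1}\setminus P_i)\,\operatorname{vol}(P_i^\circ\setminus P_{i+1}^\circ)\ge c\eta^{d+1}. \tag{12}$$
The first factors sum to at most $C$, and the second factors sum to at most $CK^d$. Thus (12) and the Cauchy–Schwarz inequality give $m\eta^{(d+1)/2}\le CK^{d/2}$, as required.

To prove (12), put $P=P_i$. Shrink $u_i$ towards the origin to a point $u$ with $\max_{w\in P^\circ}w\cdot u=1+\eta$. Let $P'=\operatorname{conv}(P\cup\{u\})$, so that $P'\subset P_{i+1}$. Up to a null set, $P^\circ\setminus P'^\circ$ is the cap
$$Q=\{w\in P^\circ:w\cdot u\ge1\}.$$
The volume product is unchanged if we apply a linear map to the bodies and its inverse transpose to the polars. By the theorem of John (1948), we may therefore assume that $Q$ contains the unit ball about some point $w^*$ and lies in the ball of radius $d$ about $w^*$. In particular, $\operatorname{vol}Q\ge c$.

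Put $\tau=w^*\cdot u-1\le1$. The function $w\cdot u$ has range $[1,1+\eta]$ on $Q$, so $\tau\ge|u|\ge\eta/(2d)$. Also $w^*/(1+\tau)\in Q$, which gives $|w^*|\le2d/\tau$. Consider the points
$$y=(1-s)u+v,\qquad \frac\tau4\le s\le\frac\tau3,\quad v\perp w^*,\quad|v|\le\frac\tau{4d}.$$
They lie outside $P$, since $w^*\cdot y\ge(1-\tau/3)(1+\tau)>1$.

To see that they lie in $P'$, take $w\in P'^\circ$ and put $\sigma=1-w\cdot u\ge0$. The point $(\sigma w^*+\tau w)/(\sigma+\tau)$ belongs to $Q$, and so is within distance $d$ of $w^*$. Taking inner products with $v$ gives $|w\cdot v|\le(\sigma+\tau)/4$. Hence
$$w\cdot y\le(1-s)(1-\sigma)+(\sigma+\tau)/4\le1,$$
and $y\in P'$ by the bipolar theorem.

These points form an oblique cylinder with base radius $\tau/(4d)$ and height $\tau(1+\tau)/(12|w^*|)\ge\tau^2/(24d)$. Its volume is at least $c\tau^{d+1}\ge c\eta^{d+1}$. This proves (12). ∎

**Proof of Lemma 5.** If $d=1$, let $w_i$ increase through a grid of mesh $2\eta$ in $[1,2]$, and put $u_i=1/w_i$. Then $1-w_lu_i\ge\eta(i-l)$ for $l<i$, and all the claims follow.

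If $d\ge2$, let $\sigma\in[1,2]$, $\zeta\in[0,1]^{d-2}$ and $s\in[0,1]$ range over grids of mesh $2\sqrt\eta$, $\sqrt{2\eta/K}$ and $2\eta/K$, respectively. Each grid starts at the left endpoint. There are at least $cK^{d/2}\eta^{-\gamma}$ triples. List them in nondecreasing order of $s$, and put
$$w=\big(2K\sigma^2\zeta,\ -K\sigma^2,\ K\sigma^2(s-|\zeta|^2)+2\sigma\big),\qquad u=\frac1\sigma\Big(\zeta,\ |\zeta|^2+s+\frac1{K\sigma},\ 1\Big).$$
Property (i) is immediate. If $u'$ belongs to the triple $(\sigma',\zeta',s')$, expansion gives
$$1-w\cdot u'=\Big(1-\frac\sigma{\sigma'}\Big)^2+\frac{K\sigma^2}{\sigma'}\big(|\zeta-\zeta'|^2+s'-s\big).$$
This vanishes when the triples coincide. When $w$ comes earlier in the list, it is at least $\eta(n_1^2+\cdots+n_{d-1}^2+n_d)$, where $(n_1,\ldots,n_d)\ne0$ is the difference of the grid indices and $n_d\ge0$. This proves (ii). The number of nonzero integer vectors with $n_d\ge0$ and $n_1^2+\cdots+n_{d-1}^2+n_d\le\lambda/\eta$ is at most $C(\lambda/\eta)^\gamma$, which proves (iii). ∎

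**Proof of Lemma 6.** The claim is trivial for bounded $G$, since $\sum_T\varepsilon_k\le M$. If $\beta_0$ is a multiple of $\mathbf e_1$, all the $\varepsilon_k$ are equal and the $G_k(M)$ are bounded, so the claim holds. We may therefore assume that $G\ge3$ and that $V=\operatorname{span}(\mathbf e_1,\beta_0)$ has dimension two. Put $d=q-2$, $\gamma=(d+1)/2$ and $K=e^{G/(2\kappa')}$.

Call $\sum_{k\in A}\varepsilon_k$ the *mass* of a set $A$. By (1), the indices with $|z_k|>K$ have mass at most $Ce^{-G/\kappa'}$. It remains to bound the mass of
$$A=\{k\in T:\ G_k(M)>G,\ |z_k|\le K\}.$$

For $k\in A$, choose $\theta_k$ that satisfies the constraints defining $G_k(M)$ and has $f_k(\theta_k)>e^G\varepsilon_k$. Put $w_k=z_k/s_{\varepsilon_k}(G-2)$. By (R.2),
$$|w_k|\le CK,\qquad w_k\cdot\theta_k\ge1+4\eta,\qquad\text{where }\eta=ce^{-(\xi+\delta)G}\le1 .$$
If $w_l\cdot\theta_k>1$, then $f_l(\theta_k)\ge e^{G-2}\varepsilon_l$. Consequently the set
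$$A_k=\{l\in A:\ l\le k,\ w_l\cdot\theta_k>1\}$$
has mass at most $Me^{2-G}$. It contains $k$.

Let $k_1$ be the largest element of $A$, and delete $A_{k_1}$. Let $k_2$ be the largest remaining element, delete $A_{k_2}$, and continue until nothing remains. If this takes $m$ steps, then $A$ has mass at most $mMe^{2-G}$. Moreover, $w_{k_l}\cdot\theta_{k_i}\le1$ for $i<l$.

The directions in $V$ are negligible. Indeed, by (R.3) and $\varepsilon_k\ge N^{-2}$,
$$|z_k\cdot\mathbf e_1|+|z_k\cdot\beta_0|=\frac{1+|\mathbf x_k\cdot\beta_0|}{\sqrt N\,a(\varepsilon_k)}\le\frac{Cb(\varepsilon_k)}{\sqrt N}\le CN^{-1/3}.$$
Projection onto $V^\perp$ thus changes each $w_l\cdot\theta_k$ by at most $CrN^{-1/3}$. This is less than $\eta$ for large $N$, since $G\le(\log\log N)^2$.

If $d=0$, it follows that $A$ is empty. Otherwise, since $(1+3\eta)/(1+\eta)\ge1+\eta$, Lemma 4 applies to the projections of $\theta_{k_i}/r$ and $rw_{k_i}/(1+\eta)$, with $CKr$ in place of $K$. For $d\ge2$, the mass of $A$ is therefore at most
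$$CMr^{d/2}\exp\Big[-G\Big\{1-(\xi+\delta)\gamma-\frac d{4\kappa'}\Big\}\Big].$$
Since $\kappa'>\kappa=(1+d/4)/(1-\xi\gamma)$, the expression in braces exceeds $1/\kappa'$ for small $\delta$. For $d=1$, the mass is at most $CMr(1+G)e^{-(1-\xi-\delta)G}$. This also suffices, because $1/\kappa'<1-\xi$. ∎

**Proof of Lemma 7.** Let $S_1=\{k\in S:|z_k|\le s_0/(r+1)\}$, and put $V_1=\max_n\sup_{|\theta|\le r}Z_n^{S_1}(\theta)$. Since $\kappa'>1$, Lemma 3(i) and (2) give $Ee^{V_1/\kappa'}\le Cr^q$.

Outside an event of probability $1/N$, no trial with $\varepsilon_k<N^{-2}$ has its rare outcome. Any set of these trials then contributes at most $1$ to $Z_n^S$. Let $T=\{k\in S\setminus S_1:\varepsilon_k\ge N^{-2}\}$. By (1), $\mu=\sum_T\varepsilon_k\le Cr^2$.

Let $H$ be the random set of trials in $T$ at which the rare outcome occurs. For large $N$,
$$P(\#H>r^3)\le\exp\{(e-1)\mu-r^3\}\le(\log N)^{-2},$$
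and we discard this event too. Using $\log(1-f)\le-f$ and $-\log(1-\varepsilon)\le2\varepsilon$, we have
$$Z_n^T(\theta)\le\sum_{k\in H,\,k\le n}\Big\{1+\log\frac{f_k(\theta)}{\varepsilon_k}\Big\}+2\mu-\sum_{k\in T,\,k\le n}f_k(\theta). \tag{13}$$

Call $(n,\theta)$ *relevant* if $n\le N$, $|\theta|\le r$ and $Z_n^T(\theta)\ge0$. Each logarithm in (13) is at most $2\log N$. At a relevant pair, the last sum in (13) is therefore at most $M_1=(\log N)^5$.

Put $G^*=C_1\log\log N$, with $C_1$ large. By Lemma 6, outside another event of probability $(\log N)^{-2}$, every $k\in H$ has $G_k(M_1)\le G^*$. At a relevant pair the logarithms in (13) are then at most $G^*$, so the last sum is at most
$$r^3(1+G^*)+2\mu\le r^5 .$$
Write $G_k=G_k(r^5)$. Outside the discarded events, $G_k\le G^*$ on $H$, and every relevant pair satisfies
$$f_k(\theta)\le e^{G_k}\varepsilon_k\qquad\text{for all }k\in T,\ k\le n. \tag{14}$$

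Choose $\kappa''\in(\kappa,\kappa')$. Put $G_*=C_2\log r$, and split $T$ into $T_2=\{k:G_k\le G_*\}$ and $T_3=\{k:G_k>G_*\}$. Apply Lemma 6 with $\kappa''$ at the levels $G_*,G_*+1,\ldots$, up to $\max(G_*,G^*)$. If $C_2$ is large, this gives
$$\sum_{k\in T_3}\varepsilon_k\le1,\qquad \sum_{k\in T_3,\ G_k\le G^*}\varepsilon_ke^{G_k/\kappa'}\le Cr^{q+5}e^{-G_*(1/\kappa''-1/\kappa')}\le1 .$$
By independence, $V_3=\sum_{k\in H\cap T_3}G_k1\{G_k\le G^*\}$ thus satisfies $Ee^{V_3/\kappa'}\le e$. By (14), $Z_n^{T_3}(\theta)\le V_3+2$ at every relevant pair.

On $T_2$, consider the auxiliary model whose rare-outcome probabilities are $\min\{f_k(\theta),e^{G_*}\varepsilon_k\}$. It has the true distribution at $\theta=0$. Let $V_2$ be the supremum of its log-likelihood ratio over $n\le N$ and $\theta$. Lemma 2 and Doob's inequality give
$$Ee^{V_2/\kappa'}\le C(1+e^{G_*}\mu)^q\le r^C.$$
By (14), the auxiliary and original likelihoods agree at every relevant pair, so $Z_n^{T_2}(\theta)\le V_2$ there.

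At the other pairs $Z_n^T(\theta)<0$. Since the $V_i$ are nonnegative, outside an event of probability $C(\log N)^{-2}$ we have
$$\max_{n\le N}\sup_{|\theta|\le r}Z_n^S(\theta)\le V_1+V_2+V_3+3 .$$
The sets $S_1,T_2,T_3$ are nonrandom and disjoint, so $V_1,V_2,V_3$ are independent. Markov's inequality applied to $\exp\{(V_1+V_2+V_3)/\kappa'\}$ finishes the proof. ∎

**Testing Condition (A.1) for the standard links.** For the logit link, $a_\pm(\pi)=1/(1-\pi)$. For the probit link, Mills' ratio gives $a_\pm(\pi)\sim\{2\log(1/\pi)\}^{-1/2}$. For the complementary log-log link, $a_-(\pi)\to1$ and $a_+(\pi)=1/\log(1/\pi)$. The log-log link exchanges these two functions. On $(0,3/4]$, each function is within constant factors of a power of $\log(1/\pi)$. Hence (A.1) holds with $\xi=0$.

**Testing Condition (A.1) for heavy-tailed links.** If $h'$ is continuous and positive, and $h'(t)\asymp|t|^{-\nu-1}$ as $|t|\to\infty$, then the tail probabilities have order $|t|^{-\nu}$. It follows that $a_\pm(\pi)\asymp\pi^{-1/\nu}$. This covers the $t_\nu$ link, with $\xi=1/\nu$.

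The example of Qian and Wu (2006) is
$$h_0(t)=\tfrac12+\varpi^{-1}\arctan t+0.1\,t^{-2}\sin^2t,\qquad\varpi=3.14159\ldots$$
They show that $h_0'>0$. Since $t^2h_0'(t)=\varpi^{-1}+0.1\sin2t+o(1)$ as $|t|\to\infty$, the preceding argument applies with $\nu=1$.
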